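\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{exmp}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Ls}{\Lambda^{\circ}}
\newcommand{\Lc}{\Lambda^{\square}}
\newcommand{\eps}{\epsilon}

\begin{document}
\title{Multiplicative chaos and the best power of tests for two communities in real-valued edge-weighted graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how powerful a test for community structure can be when the communities may differ in the mean of the edge weights, in their variance, or in any combination of the two. We consider $n$ nodes in two equiprobable communities, differences of order $n^{-1/2}$, and a smooth location-scale family whose shape is known up to a local perturbation. At the spectral threshold, each single combination can be detected with power tending to one. We prove that the best power that can be guaranteed for all combinations at once converges to a functional of a Gaussian multiplicative chaos, the same for every such family. At level $\alpha$ this limit has order $\sqrt\alpha$, and it is below $0.282$ for $\alpha=0.05$. A test based on short cycles comes arbitrarily close to it. At the threshold, a compact set of combinations can be tested consistently if its Hausdorff dimension is below $1/2$, and cannot if it is above $1/2$.
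\end{abstract}

\section{Introduction}
When the edges of a network carry real numbers, a group of nodes can stand out in more than one way. Its weights may be larger on average, or more dispersed, or both. An analyst who wants to know whether communities exist can rarely say beforehand which of these will occur.

Tokuda \cite{Tok} formulated this problem for a block model in which each block has its own mean and scale, while the common shape $g$ of the weight distribution is unspecified. His test examines the extreme eigenvalues of two matrices: the weight matrix, which responds to means, and its entrywise exponential, which also responds to variances. It combines them by a Bonferroni correction, and its power is assessed by simulation. This raises the question of how well any test can guard against both kinds of difference.

When the kind of difference is known, much of the answer is available. One applies the score function to every weight, and an outlying eigenvalue appears once the signal strength $\theta$, measured by Fisher information, exceeds the spectral threshold $\theta=1$ \cite{PWBM}. For two symmetric communities and $\theta<1$, the log likelihood ratio is asymptotically Gaussian \cite{ALR,EKJ,CHL}. Its variance diverges as $\theta\uparrow1$, so the best power rises continuously to one. Near $\theta=1$, its null distribution under Gaussian noise is known from the spherical \cite{Lan,JKOP2} and Ising \cite{DH,CLSX} Sherrington--Kirkpatrick models. An unknown strength below the threshold is treated in \cite{CL}, and first-order thresholds for several matrices in \cite{YSL}. To our knowledge, the best power at the threshold has not been determined when the kind of difference is unknown.

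In the present paper we determine it for two equiprobable communities and smooth, locally unknown $g$. The combinations of mean and variance with a given strength form a circle. One might expect this single extra parameter to be harmless, because a Bonferroni correction handles any finite set of combinations with power tending to one. For the whole circle, however, the best guaranteed power at $\theta=1$ is asymptotically at most $1.261\sqrt\alpha$. The reason is that the least favourable likelihood ratio converges to the mass of a Gaussian multiplicative chaos \cite{Kah} on the circle. The bound applies to all tests, whether or not they use eigenvalues.

Several ingredients come from earlier work. Averaging a likelihood ratio over a parameter that is absent under the null hypothesis is classical \cite{AP}. Multiplicative martingales occur as likelihood ratios for paths in trees \cite{ACHZ}, and Shamov \cite{Sha} characterized multiplicative chaos through random Gaussian shifts. Cycle statistics are used as in \cite{ALR,Ban}, and the comparison of binary labels with a spherical prior is an idea of Du and Huang \cite{DH}. The main work here is to prove that, although the second moment diverges and every single alternative is asymptotically singular to the null hypothesis, short cycles account for the entire averaged likelihood ratio.

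Section~\ref{method} first describes the setting, then the test, and then the limits that hold for all tests. Section~\ref{disc} discusses their scope. The proofs are in the Appendix.

\section{Method}\label{method}
\subsection{Setting}
Let $g$ be a positive, three times continuously differentiable density on $\mathbb R$, and put $g_{a,b}(w)=e^{-b}g(e^{-b}(w-a))$. We assume the following throughout.
\begin{itemize}
\item[(R)] For every $p<\infty$, the partial derivatives of $g_{a,b}/g$ in $(a,b)$ of order at most three are bounded in $L^p(g)$ on some neighbourhood of the origin.
\end{itemize}
Gaussian, logistic and Student densities satisfy (R). Let $J$ be the Fisher information for $(a,b)$ at the origin. It is positive definite, since a linear relation between the two scores would make $1/g$ affine on a half-line. For any density $f$ and $\eta\in\mathbb R^2$, let $f_\eta$ be the density of $a+e^b\varepsilon$, where $\varepsilon\sim f$ and $(a,b)=J^{-1/2}\eta$. Taylor's formula gives
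\begin{equation}\label{taylor}
g_\eta/g=1+\ip\eta\psi+\tfrac12\eta^T\chi\eta+O(|\eta|^3)\quad\text{in every }L^p(g).
\end{equation}
Under $g$, the score $\psi$ has mean zero and identity covariance, and the matrix-valued function $\chi$ has mean zero.

We observe weights $w_e$ on the edges $e=\{i,j\}$ of the complete graph with $n$ nodes. Under the null law $P_{0,f}$ they are independent with density $f$. Under the alternative $P_{c,f}$, the nodes have independent uniform labels $x_i\in\{\pm1\}$. Given the labels, the weights are independent and
\[
w_e\sim f_{\theta_nx_ec/\sqrt n},\qquad x_e=x_ix_j .
\]
Here $\theta_n>0$ is a bounded sequence of strengths. The \emph{direction} $c$ belongs to the unit circle $\T\subset\mathbb R^2$ and divides the signal between mean and scale. This is a two-cluster case of the model in \cite{Tok}. That model leaves the shape arbitrary. We need only a local form of this uncertainty, namely that $f$ belongs to
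\[
\mathcal G_{n,B}=\{\text{densities }f:\ |f/g-1|\le B/n\}.
\]
For tests $\varphi$ with values in $[0,1]$, the best guaranteed power at level $\alpha\in(0,1)$ is
\[
\beta_{n,B}(\alpha)=\sup\Big\{\inf_{c\in\T,\,f\in\mathcal G_{n,B}}P_{c,f}\varphi:\ \sup_{f\in\mathcal G_{n,B}}P_{0,f}\varphi\le\alpha\Big\},
\]
where $P\varphi$ denotes expectation. Enlarging the class of shapes can only lower this quantity. We measure the distance to the threshold by
\[
\kappa_n=n(\theta_n-1)^3/\log n .
\]

\subsection{Statistical test}
For each direction $c$ we map the weights by $w\mapsto\ip c{\psi(w)}$ and form the cycle sums
\begin{equation}\label{cycle}
C_k(c)=n^{-k/2}\sum_{\Gamma}\prod_{e\in\Gamma}\ip c{\psi(w_e)},\qquad k\ge3 ,
\end{equation}
where $\Gamma$ runs over the simple cycles of length $k$. Their null limits are independent centred Gaussian processes $X_k$ on $\T$ with $\E X_k(c)X_k(c')=\ip c{c'}^k/(2k)$. For $0<\theta\le1$ and a probability measure $\nu$ on $\T$, define
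\begin{equation}\label{chaos}
\mathcal E_m(c)=\exp\sum_{k=3}^m\Big(\theta^kX_k(c)-\frac{\theta^{2k}}{4k}\Big),\qquad M_m(dc)=\mathcal E_m(c)\,\nu(dc).
\end{equation}
The measures $M_m$ form a martingale, so they converge weakly almost surely to a random measure $M$. At $\theta=1$ the covariance of $\sum_kX_k$ is $-\log|c-c'|$ plus a smooth function, and $M$ is a Gaussian multiplicative chaos. Unless stated otherwise, $\nu$ is uniform.

Algorithm~\ref{algo} evaluates $M_m(\T)$ on the data. Each $C_k$ is a polynomial in $c$, so for fixed $m$ this takes $O(n^m)$ operations and one integral over the circle.

\begin{algorithm}[ht]
\caption{Testing for two communities of unknown direction}\label{algo}
\begin{algorithmic}
\STATE {\bfseries Input:} weights $w_e$, score $\psi$, strength $\theta$, length $m\ge3$, level $\alpha$.
\STATE Compute $C_3,\dots,C_m$ by Eq.~(\ref{cycle}).
\STATE $U\leftarrow\int_\T\exp\sum_{k=3}^m\big(\theta^kC_k(c)-\theta^{2k}/(4k)\big)\,\nu(dc)$.
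\STATE Reject if $U$ exceeds the upper $\alpha$-quantile of $M_m(\T)$.
\end{algorithmic}
\end{algorithm}

\subsection{Limits on the power of any test}
The Neyman--Pearson power associated with the likelihood ratio $M(\T)$ is
\[
\beta(\alpha,\theta)=\inf_{t\ge0}\big\{\alpha t+\E(M(\T)-t)_+\big\}.
\]
It does not depend on $g$. Our main result identifies it as the best guaranteed power (proof in Appendix~\ref{appA}).

\begin{theorem}\label{main}
Suppose that $\theta_n\to\theta\in(0,1]$ and $\limsup\kappa_n<1/8$. Then
\[
\lim_{B\to\infty}\limsup_{n\to\infty}|\beta_{n,B}(\alpha)-\beta(\alpha,\theta)|=0 .
\]
For fixed $B$ and $m$, uniformly in $c$ and $f$, the size of Algorithm~\ref{algo} converges to $\alpha$ and its power converges to a number $\beta_m$. Moreover, $\beta_m\to\beta(\alpha,\theta)$ as $m\to\infty$.

The constant $1/8$ is sharp: if instead $\liminf\kappa_n>1/8$, then $\beta_{n,B}(\alpha)\to1$ for every $B$.
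\end{theorem}

Thus the limiting power is constant throughout the window $\theta_n=1+O(n^{-1/3})$ in which an outlying eigenvalue forms. Its value there obeys a square-root law (proof in Appendix~\ref{appB}).

\begin{theorem}\label{sqrt}
There is an absolute constant $a_0>0$ such that, for all $\alpha\in(0,1)$,
\[
a_0\sqrt\alpha\ \le\ \beta(\alpha,1)\ \le\ \frac{2^{5/4}e^{-1/16}}{\sqrt\pi}\sqrt\alpha\ <\ 1.261\sqrt\alpha .
\]
\end{theorem}

Prior knowledge may confine the direction to a set $\mathcal C\subset\T$. We call tests $\varphi_n$ \emph{consistent on $\mathcal C$} if $P_{0,f}\varphi_n\to0$ and $P_{c,f}\varphi_n\to1$, uniformly over $c\in\mathcal C$ and $f\in\mathcal G_{n,B}$. The next theorem says how much knowledge restores consistency (proof in Appendix~\ref{appC}). It includes the case $B=0$, in which $g$ is known exactly.

\begin{theorem}\label{dim}
Let $\theta_n=1+O(n^{-1/3})$, let $B\ge0$, and let $\mathcal C\subset\T$ be compact. Tests consistent on $\mathcal C$ exist if the Hausdorff dimension of $\mathcal C$ is less than $1/2$. They do not exist if it is greater than $1/2$.
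\end{theorem}

\begin{exmp}
Let $g$ be standard Gaussian. Give the weights mean $ax_e/\sqrt n$ and standard deviation $\exp(bx_e/\sqrt n)$. Then $\psi(w)=(w,(w^2-1)/\sqrt2)$ and $\theta^2=a^2+2b^2$. Any finite set of points on the ellipse $a^2+2b^2=1$ can be tested consistently, but no arc of positive length can. If $B$ is large enough, every sequence of tests of level $0.05$ eventually has power below $0.282$ at some point of the ellipse and some shape in $\mathcal G_{n,B}$.
\end{exmp}

\section{Discussion}\label{disc}
Testing means and variances together changes the nature of the transition for two communities. With a known direction, the best power reaches one continuously at the spectral threshold. With an unknown direction, it stops at order $\sqrt\alpha$ and then jumps to one. No change of the entrywise mapping or of the multiplicity correction in \cite{Tok} can avoid this, because the bound covers all tests. Up to the threshold, Algorithm~\ref{algo} comes arbitrarily close to the best power by averaging over all mixtures of the location and scale scores.

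We have treated only two equiprobable communities and smooth $g$. Algorithm~\ref{algo} uses the score of $g$, and we have not studied its estimation or the speed of convergence in $n$. The test for $\liminf\kappa_n>1/8$ comes from a minimax argument and is not shown to be computable in polynomial time. The boundary cases $\kappa_n\to1/8$ and dimension $1/2$ are left open.

\newpage
\appendix
\begin{center}{\bf\Large APPENDIX}\end{center}

\section{Proof of Theorem~\ref{main}}\label{appA}
We write $P_0=P_{0,g}$ and use $\E_0$ for null expectations. The letter $C$ denotes constants independent of $n$, $c$ and $f$.

\subsection{Reduction to a linear model}
Call a random vector $\xi=\xi^{(n)}\in\mathbb R^2$ \emph{admissible} if $\E\xi=0$, $\E\xi\xi^T=I$, $|\xi|\le n^{1/10}$, and each moment is bounded in $n$. For independent copies $\xi_e$, put
\[
L_c=\E_x\prod_e\big(1+\theta_nx_e\ip c{\xi_e}/\sqrt n\big),
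\]
and let $Q_c$ have density $L_c$ with respect to the null law. All factors lie in $[1/2,3/2]$ for large $n$. For the weighted graph we take $\xi_e=\xi(w_e)$, where $\xi$ is obtained by truncating $\psi$ at norm $n^{1/11}$ and standardizing. This $\xi$ is admissible, and $\|\xi-\psi\|_{L^p(g)}=O(n^{-2})$ for every $p$.

Write $P\lhd Q$ if $P\varphi\le C\sqrt{Q\varphi}$ for all tests. Suppose that $P$ and $Q$ are product measures and that the divergences $\chi^2(P_i\|Q_i)$ of their factors sum to $A=O(1)$. Then $\chi^2(P\|Q)\le e^A-1$, so $P\lhd Q$ and the total variation distance is at most $\sqrt{e^A-1}$. Both conclusions survive averaging over labels and directions.

\begin{lemma}\label{reduce}
(a) For fixed $B$, we have $P_{0,f}\lhd P_0$, $P_{c,f}\lhd P_{c,g}$ and $P_{c,f}\lhd Q_c$.

(b) For every $\eps>0$ there are $B$ and $f^c\in\mathcal G_{n,B}$ such that $P_{c,f^c}$ is within $\eps$ of $Q_c$ in total variation, for all $c$ and all large $n$.
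\end{lemma}
\begin{proof}
Condition on the labels and put $\eta=\theta_nx_ec/\sqrt n$. We have $\chi^2(f_\eta\|g_\eta)=\chi^2(f\|g)\le B^2/n^2$. By (\ref{taylor}),
\begin{equation}\label{lin}
f_\eta/g=1+\ip\eta\xi+\Delta,\qquad\|\Delta\|_{L^2(g)}\le C/n .
\end{equation}
Hence the divergence of $f_\eta$ from $(1+\ip\eta\xi)g$ is at most $2\|\Delta\|_{L^2(g)}^2$. This proves (a).

For (b), take a bounded continuous matrix-valued function $h$ with $\int hg=0$ that is close to $\chi$ in $L^2(g)$. Put $f^c=g\,(1-\theta_n^2c^Thc/(2n))$. By dominated convergence, $h(e^{-b}(\cdot-a))\to h$ in $L^2(g)$ as $(a,b)\to0$. Therefore (\ref{taylor}) improves (\ref{lin}) to $n\|\Delta\|_{L^2(g)}\le C\|h-\chi\|_{L^2(g)}+o(1)$, with $C$ independent of $h$.
\end{proof}

The distribution of $\xi$ can be changed at the cost of a shift in strength much smaller than $n^{-1/3}$. The proof combines Lindeberg replacement with a differential inequality in the manner of \cite{AG}. Put $\Phi(z)=z^2/(1+z)$.

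\begin{lemma}\label{swap}
For a finite nonzero measure $\nu$ on $\T$, let $F_\xi(s)=\E_0\Phi(\int L_c\,d\nu)$, computed with strength $s$. For admissible $\xi,\xi'$, bounded $s$ and large $n$, the function $F_\xi$ is nondecreasing and
\[
F_{\xi'}(s)\le F_\xi(s+Cn^{-2/5}),
\]
uniformly in $\nu$.
\end{lemma}
\begin{proof}
Let each edge independently use the law of $\xi'$ with probability $u$, and that of $\xi$ otherwise. Put $Z=\int L_c\,d\nu$ and $F(s,u)=\E\Phi(Z)$. For each edge,
\[
Z=Z_e(1+t_e),\qquad t_e=s\ip{y_e}{\xi_e}/\sqrt n ,
\]
where $Z_e>0$ and $y_e$ do not depend on $\xi_e$. The vector $y_e$ is a weighted average of $x_ec$, so $|y_e|\le1$. Given the other edges, under either law, $t_e$ has mean zero and variance $s^2|y_e|^2/n$, and $|t_e|\le sn^{-2/5}$. Let
\[
V=\sum_e\E\big[Z_e^2\Phi''(Z_e)s^2|y_e|^2/n\big].
\]
We have $\Phi''(z)=2(1+z)^{-3}$. Thus $z|\Phi'''(z)|\le3\Phi''(z)$, and $\Phi''(z(1+t))$ is comparable to $\Phi''(z)$ for $|t|\le1/2$. It follows that
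\[
s\,\partial_sF=\sum_e\E\big[\{\Phi'(Z_e(1+t_e))-\Phi'(Z_e)\}Z_et_e\big]\ge V/C .
\]
The derivative $\partial_uF$ is the sum over $e$ of the effect of changing the law of $\xi_e$. Taylor terms of order at most two cancel, so $|\partial_uF|\le Cn^{-2/5}V\le C'n^{-2/5}\partial_sF$. Hence $F(s+C'n^{-2/5}(1-u),u)$ is nonincreasing in $u$.
\end{proof}

\subsection{Cycle sums}
\begin{lemma}\label{clt}
Let $\xi_e\in\mathbb R^2$ be independent, with each moment uniformly bounded. Suppose that, uniformly in $e$,
\[
\operatorname{Cov}\xi_e=I+o(1),\qquad\sqrt n\,\E\xi_e=x_e\eta+x'_e\eta'+o(1),
\]
where $\eta,\eta'\in\mathbb R^2$ are fixed and $x,x'\in\{\pm1\}^n$. Suppose also that $\eta'=0$ or $\ip x{x'}=o(n)$. Define $C_k$ by (\ref{cycle}) with $\xi_e$ in place of $\psi(w_e)$. Then, jointly in $k$ and $c$,
\[
C_k(c)\ \Rightarrow\ X_k(c)+\frac{\ip c\eta^k+\ip c{\eta'}^k}{2k}.
\]
\end{lemma}
\begin{proof}
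Split each $\xi_e$ into its mean and its centred part. The term containing only means is
\[
\frac1{2k}\Tr\big(\ip c\eta xx^T/n+\ip c{\eta'}x'x'^T/n\big)^k+o(1),
\]
which converges to the stated shift.

In a mixed term, the centred edges form $p\ge1$ disjoint paths with $j$ edges in total. There are $O(n^{j+p})$ such edge sets, and each has coefficient $O(n^{-j/2-p})$. Distinct sets are orthogonal, so the mixed terms have second moment $O(1/n)$.

For the fully centred terms, consider a product of cycles of total length $\ell$. Its expectation vanishes unless every edge is repeated. In that case every vertex lies on at least two cycles, so there are at most $\ell/2$ vertices. Equality forces the cycles to coincide in pairs, with different pairs disjoint. Only these configurations survive the factor $n^{-\ell/2}$. There are $(1+o(1))n^k/(2k)$ cycles of length $k$, so the joint moments converge to those of the $X_k$ by Wick's formula.
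\end{proof}

\subsection{Short arcs}
Let $G$ be a GOE matrix, with variance $1/n$ off the diagonal and $2/n$ on it. Define
\[
\Ls_s(H)=\E_u\exp\big(\tfrac{ns}2u^THu-\tfrac{ns^2}4\big)
\]
for $u$ uniform on the unit sphere of $\mathbb R^n$. Define $\Lc_s$ in the same way with $u=x/\sqrt n$. These are the likelihood ratios of $G+suu^T$ with respect to $G$. The following estimates are proved in Appendix~\ref{appD}.

\begin{prop}\label{one}
Fix $\kappa>0$ and put $\delta=(\kappa\log n/n)^{1/3}$ and $\vartheta=1+\delta$. Let $\PP^\circ$ and $\PP^\square$ be the laws of $H=G+\vartheta uu^T$ for the two choices of $u$.
\begin{itemize}
\item[(i)] Under $\PP^\circ$, $\log\Ls_\vartheta=(\frac1{12}+\frac{2\kappa}3+o_P(1))\log n$.
\item[(ii)] Under $\PP^\circ$, for every $\eps\in(0,1/3)$,
\[
\sup\big\{(1-s)^{1/4+\eps}\Ls_s:\ 1/2\le s\le1-n^{-1/3+\eps}\big\}=O_P(1).
\]
\item[(iii)] If $\PP^\circ(A_n)\to0$, then $\PP^\square(A_n)\to0$.
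\end{itemize}
\end{prop}

We apply it through an auxiliary model with two matrices $Y_1,Y_2$. Under the null law they are independent GOE matrices. Under $\G_c$, the matrix $\vartheta c_lxx^T/n$ is added to $Y_l$. The likelihood ratio is $\Lc_\vartheta(H_c)$, where $H_c=c_1Y_1+c_2Y_2$.

On the same space, let $Q'_c$ be the linear model of strength $\vartheta$ built from the truncated and standardized vectors $\sqrt n\,((Y_1)_e,(Y_2)_e)$. Its diagonal entries keep their null law. Given the labels, the $\chi^2$ divergence of $Q'_c$ from $\G_c$ is $O(n^{-2})$ on each edge and $O(1/n)$ on each diagonal entry. Hence
\begin{equation}\label{QG}
Q'_c\lhd\G_c .
\end{equation}

The next lemma replaces the second moment bound, which fails for nearby directions. For an arc $I$, write $Z_I=\int_IL_c\,d\nu$.

\begin{lemma}\label{arc}
Suppose that $\nu(I)\le C|I|^\gamma$ for all arcs $I$, where $\gamma>1/2$, and that $\limsup\kappa_n<(2\gamma-1)/8$. For admissible $\xi$ and any arcs $I=I_n$ with $|I_n|\to0$ and $\nu(I_n)>0$, we have $\E_0\Phi(Z_I)=o(\nu(I))$.
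\end{lemma}
\begin{proof}
Choose $\kappa>0$ strictly between $\limsup\kappa_n$ and $(2\gamma-1)/8$. By Lemma~\ref{swap}, it suffices to treat the model $Q'$.

Take any $c=c_n\in I$ and put $s(c')=\vartheta\ip c{c'}=\vartheta(1-|c-c'|^2/2)$. We first show that
\begin{equation}\label{path}
\int_I\Ls_{s(c')}\,\nu(dc')\to0\quad\text{in $\PP^\circ$-probability.}
\end{equation}
If $|c-c'|\ge n^{-1/6+\eps}$, then $1-s(c')$ is comparable to $|c-c'|^2$. By Proposition~\ref{one}(ii), these directions contribute
\[
O_P(1)\int_I|c-c'|^{-1/2-2\eps}\nu(dc')=O_P(|I|^{\gamma-1/2-2\eps}).
\]
For the other directions, note that $\Ls_s/\Ls_\vartheta$ has mean one under $\PP^\circ$ for every $s$. By Markov's inequality and Proposition~\ref{one}(i), they contribute at most
\[
O_P(n^{-\gamma/6+\gamma\eps})\,\Ls_\vartheta\le n^{(1+8\kappa-2\gamma)/12+\gamma\eps+o_P(1)}.
\]
Both bounds vanish for small $\eps$, which proves (\ref{path}).

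We now use twice that a nonnegative variable tends to zero in probability if a conditional expectation of it does. Under $\PP^\circ$, the expectation of $\Lc_s$ given the eigenvalues is $\Ls_s$. Thus (\ref{path}) holds for $\Lc$, and by Proposition~\ref{one}(iii) it then holds under $\PP^\square$. Under $\G_c$, the matrix $H_c$ has law $\PP^\square$, and the orthogonal combination of $Y_1,Y_2$ is an independent GOE matrix. Integrating out the latter gives
\[
\E\big[\Lc_\vartheta(H_{c'})\mid H_c\big]=\Lc_{s(c')}(H_c).
\]
Therefore $W=\int_I\Lc_\vartheta(H_{c'})\,\nu(dc')$ tends to zero in $\G_c$-probability, uniformly over $c\in I$.

Let $\G_I$ and $Q'_I$ be the averages of $\G_c$ and $Q'_c$ over $\nu$ conditioned on $I$. Their densities are $W/\nu(I)$ and $Z_I/\nu(I)$. Since $\E_0Z_I=\nu(I)$, for all $t,t'>0$ we have
\[
\G_I(Z_I>t)\le\G_I(W>t')+\frac{t'}{\nu(I)}\,\E_0\mathbf 1\{Z_I>t\}\le o(1)+t'/t .
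\]
So $Z_I\to0$ in probability under $\G_I$, and by (\ref{QG}) also under $Q'_I$. Finally, $\E_0\Phi(Z_I)/\nu(I)$ is the mean of $Z_I/(1+Z_I)$ under $Q'_I$.
\end{proof}

\subsection{The limit of the likelihood ratio}
As in constructions of the chaos itself \cite{Ber}, we use second moments only away from the diagonal $c=c'$.

\begin{prop}\label{limit}
Assume the hypotheses of Lemma~\ref{arc}, with $\nu$ a probability measure and $\theta_n\to\theta\in(0,1]$. Under the null law, $Z_\T$ is uniformly integrable and the random measure $L_c\,\nu(dc)$ converges in law to $M$. Moreover, $M_m(\T)\to M(\T)$ in $L^1$.
\end{prop}
\begin{proof}
Let $\eps>0$. Cover $\T$ by $N$ short open arcs $I_j$, with each point in at most two of them. By Lemma~\ref{arc}, the arcs can be chosen so that
\begin{equation}\label{cover}
\limsup_n\sum_j\E_0\Phi(Z_{I_j})\le\eps .
\end{equation}
Since $Z_\T\le N+2\sum_j\Phi(Z_{I_j})$, uniform integrability follows.

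By tightness and Lemma~\ref{clt}, we may pass to a subsequence along which $(L_c\,\nu(dc),(C_k)_k)$ converges in law to a pair $(\mathcal M,X)$, where $X=(X_k)_k$. The mass of an open arc is lower semicontinuous, so (\ref{cover}) gives $\sum_j\E\Phi(\mathcal M(I_j))\le\eps$. As $\eps$ is arbitrary, $\mathcal M$ has no atoms almost surely. It remains to show that $\mathcal M=M$.

Let $F\ge0$ be a bounded continuous function of $C_3,\dots,C_m$. Apply Lemma~\ref{clt} under $Q_c$, given the labels. With the formula for a Gaussian shift, it yields $\E_0[L_cF]\to\E[\mathcal E_m(c)F(X)]$. Let $h\ge0$ be continuous on $\T$. Uniform integrability gives $\E[\mathcal M(h)\mid X_3,\dots,X_m]=M_m(h)$. Hence $M_m(h)$ converges in $L^1$, and
\begin{equation}\label{first}
\E[\mathcal M(h)\mid X]=M(h).
\end{equation}

Next let $c\ne c'$, and put $\rho_n=\theta_n^2\ip c{c'}$ and $\rho=\lim\rho_n<1$. We have
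\[
\E_0[L_cL_{c'}F]=\E_{x,x'}\Big[\prod_e(1+\rho_nx_ex'_e/n)\ \widetilde\E_{x,x'}F\Big].
\]
Under $\widetilde\E_{x,x'}$ the edges are independent, and each is tilted by the product of its two linear factors. The mean of $\xi_e$ is then $\theta_n(x_ec+x'_ec')/\sqrt n+O(1/n)$, so Lemma~\ref{clt} applies when $\ip x{x'}=o(n)$.

Put $y=\ip x{x'}/\sqrt n$, which is asymptotically standard normal. The product over $e$ equals $\exp\{\rho_n(y^2-1)/2-\rho_n^2/4+o(1)\}$. We also have $\E e^{ty^2/2}\le(1-t)^{-1/2}$ for $0\le t<1$. Thus the product is uniformly integrable, uniformly for $|c-c'|$ bounded below. Its mean tends to $\exp\sum_{k\ge3}\rho^k/(2k)$. Using the Gaussian shift formula again, we obtain
\[
\E_0[L_cL_{c'}F]\to\exp\Big(\sum_{k>m}\frac{\rho^k}{2k}\Big)\,\E[\mathcal E_m(c)\mathcal E_m(c')F(X)].
\]
Summation by parts bounds the last series by $1/(m(1-\rho))$.

Let $K\ge0$ be continuous on $\T^2$ and vanish near the diagonal. Fatou's lemma gives
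\[
\E[\mathcal M^{\otimes2}(K)\mid X_3,\dots,X_m]\le e^{C/m}M_m^{\otimes2}(K).
\]
Let $m\to\infty$, and then let $K$ increase to $h\otimes h$ off the diagonal. The diagonal has no $\mathcal M^{\otimes2}$-mass because $\mathcal M$ has no atoms. We conclude that $\E[\mathcal M(h)^2\mid X]\le M(h)^2$. Together with (\ref{first}), this shows that $\mathcal M(h)=M(h)$ almost surely.
\end{proof}

\subsection{Completion of the proof}
Take $\nu$ uniform, so that $\gamma=1$.

First, we bound the power of any test. Let $\eps>0$ and let $B$ be at least as large as in Lemma~\ref{reduce}(b). If $P_0\varphi\le\alpha$, then for all $t\ge0$ and large $n$,
\[
\inf_cP_{c,f^c}\varphi\le\eps+\E_0[Z_\T\varphi]\le\eps+\alpha t+\E_0(Z_\T-t)_+ .
\]
Proposition~\ref{limit} gives $\limsup_n\beta_{n,B}(\alpha)\le\beta(\alpha,\theta)+\eps$.

Second, we analyse Algorithm~\ref{algo}. The variable $M_m(\T)$ is a nonconstant analytic function of a finite Gaussian vector, so its law has no atoms. Let $A$ be the event that it exceeds its upper $\alpha$-quantile. By (\ref{lin}), Lemma~\ref{clt} applies to $\psi(w_e)$, given the labels, along any $f_n\in\mathcal G_{n,B}$ and $c_n\to c$. The size therefore tends to $\alpha$ and the power to $\E[\mathcal E_m(c)\mathbf 1_A]$. By rotation invariance this does not depend on $c$, so it equals
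\[
\beta_m=\E[M_m(\T)\mathbf 1_A]=\inf_{t\ge0}\{\alpha t+\E(M_m(\T)-t)_+\}.
\]
Convergence in $L^1$ gives $\beta_m\to\beta(\alpha,\theta)$. Run the test at a level $\alpha'<\alpha$ and let $\alpha'\uparrow\alpha$. Since $\beta(\cdot,\theta)$ is concave, and hence continuous on $(0,1)$, we get $\liminf_n\beta_{n,B}(\alpha)\ge\beta(\alpha,\theta)$.

Third, suppose that $1/8<\kappa'<\kappa<\liminf\kappa_n$, and let $\vartheta'<\vartheta$ be the corresponding strengths. In the two-matrix model, $W'=\int\Ls_{\vartheta'}(H_{c'})\,\nu(dc')$ has null mean one. Under $\G_c$, if $|c'-c|\le n^{-1/6}$, then $H_{c'}$ is a GOE matrix plus a spike of strength $\vartheta\ip c{c'}\ge\vartheta'$. The function $\Ls_{\vartheta'}$ is orthogonally invariant and increases with the spike. By Proposition~\ref{one}(i) and Fubini's theorem, with probability tending to one it exceeds $n^{1/12+2\kappa'/3-\eps}$ on at least half of this arc. Thus $W'\ge n^{(8\kappa'-1)/12-\eps}/C$.

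Rejecting when $W'>\log n$ is therefore uniformly consistent against $\G_c$, and by (\ref{QG}) against $Q'_c$. For a likelihood ratio $Z$, the least sum of the two error probabilities is $\E_0\min(Z,1)$. This is within a factor two of $\E_0[Z/(1+Z)]=1-\E_0\Phi(Z)$. Lemma~\ref{swap} now shows that the least error for $P_0$ against $\int Q_c\,d\nu'$ tends to zero, uniformly over all priors $\nu'$. The tests form a convex weak-$*$ compact set, so the minimax theorem provides tests with $P_0\varphi_n+\sup_cQ_c(1-\varphi_n)\to0$. By Lemma~\ref{reduce}(a), they are consistent on $\T$. \qed

\section{Proof of Theorem~\ref{sqrt}}\label{appB}
We use two published results. The first is the Fyodorov--Bouchaud formula \cite{FB}, proved by Remy \cite{Rem}. For the field on $\T$ with covariance $-\log|c-c'|$, the total mass of the chaos, normalized to mean one, has the law of $(\pi\mathsf e)^{-1/2}$, where $\mathsf e$ is standard exponential. The second is Shamov's approximation theorem \cite{Sha}. If jointly Gaussian fields converge to a generalized field, their covariances converge in measure to its covariance, and the masses of their chaoses are uniformly integrable, then the chaoses converge to that of the limit field.

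Let $\theta=1$ and let $\phi$ be the angle between $c$ and $c'$. With $v=\frac12\log2-\frac18>0$,
\[
\sum_{k\ge3}\frac{\cos^k\phi}{2k}=v-\log|c-c'|-\frac12\cos\phi-\frac18\cos2\phi .
\]
Let $X'$ be an independent centred Gaussian trigonometric polynomial with covariance $\frac12\cos\phi+\frac18\cos2\phi$. Put $M^*=\int e^{X'(c)-5/16}M(dc)$. Proposition~\ref{limit} supplies the uniform integrability needed above, so
\[
M^*\ \overset d=\ e^{\sqrt v\,\zeta-v/2}(\pi\mathsf e)^{-1/2},
\]
where $\zeta$ is standard normal and independent of $\mathsf e$.

The density of $\mathsf e$ is at most one, so $\E(a\mathsf e^{-1/2}-t)_+\le a^2/t$ for $a,t>0$. Since $M(\T)=\E[M^*\mid X]$, Jensen's inequality gives
\begin{equation}\label{tail}
\E(M(\T)-t)_+\le\E(M^*-t)_+\le\frac{e^v}{\pi t}.
\end{equation}
Minimizing over $t$ yields $\beta(\alpha,1)\le2\sqrt{e^v\alpha/\pi}$, which is the stated upper bound.

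For the lower bound, (\ref{tail}) implies $\PP(M(\T)>t)\le C/t^2$. The variable $S=\sup_ce^{X'(c)}$ is independent of $M$, is square integrable, and satisfies $M^*\le SM(\T)$. For $t\ge1$ and $A\ge1$,
\[
\frac1{Ct^2}\le\PP(M^*>t)\le\PP(M(\T)>t/A)+\frac{C\,\E[S^2\mathbf 1\{S>A\}]}{t^2}.
\]
Taking $A$ large, we find $a_0\in(0,1)$ with $\PP(M(\T)>t)\ge a_0^2/t^2$ for all $t\ge1$. If $\alpha\le a_0^2$, then $M(\T)$ exceeds $a_0/\sqrt\alpha$ with probability at least $\alpha$, so $\beta(\alpha,1)\ge a_0\sqrt\alpha$. Otherwise $\beta(\alpha,1)\ge\alpha\ge a_0\sqrt\alpha$. \qed

\section{Proof of Theorem~\ref{dim}}\label{appC}
Suppose first that the dimension exceeds $1/2$. By Frostman's lemma, $\mathcal C$ carries a probability measure $\nu$ with $\nu(I)\le C|I|^\gamma$ for some $\gamma>1/2$. If $\varphi_n$ is consistent on $\mathcal C$ for one $B$, it is consistent for every $B$ by Lemma~\ref{reduce}(a). Lemma~\ref{reduce}(b) then gives $\E_0[Z_\T\varphi_n]\to1$, while $\E_0\varphi_n\to0$. As $\kappa_n\to0$, this contradicts the uniform integrability in Proposition~\ref{limit}.

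Now suppose that the dimension is less than some $\gamma<1/2$, and put $a=\sqrt{2\gamma}<1$. For small $\eps>0$, cover $\mathcal C$ by finitely many arcs with centres $c_j$ and radii $\ell_j$ such that $\sum_j\ell_j^\gamma\le\eps$. Define
\[
m_j=\lceil\ell_j^{-2}\rceil,\qquad U_j=\sum_{k=3}^{m_j}C_k(c_j),\qquad v_j=\sum_{k=3}^{m_j}\frac1{2k}=\log(1/\ell_j)+O(1).
\]
Reject if $U_j>av_j$ for some $j$. By Lemma~\ref{clt}, the null limit of $U_j$ is $N(0,v_j)$. The limiting size is thus at most $\sum_je^{-\gamma v_j}\le C\eps$.

If $c$ lies in the $j$th arc, then $\ip c{c_j}^k\ge1-k\ell_j^2/2$. The limit of $U_j$ under $P_{c,f}$ has variance $v_j$ and mean at least $v_j-1$. By Chebyshev's inequality, the limiting probability of acceptance is at most $C/\log(1/\eps)$. These bounds are uniform, because Lemma~\ref{clt} applies along all sequences $f_n$ and $c_n\to c$. Letting $\eps$ decrease slowly with $n$ gives consistent tests. \qed

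\section{Proof of Proposition~\ref{one}}\label{appD}
\subsection{Preliminaries}
Eigenvalues are in decreasing order. Write $U\prec V$ if, for all $\eps',A>0$, the bound $|U|\le n^{\eps'}V$ holds with probability $1-O(n^{-A})$. Put $R(E)=(E-G)^{-1}$ and $z(r)=r+1/r$. For $0<r,r'<1$, the semicircular law $\sigma$ satisfies
\begin{gather*}
\int\frac{\sigma(d\lambda)}{z(r)-\lambda}=r,\qquad
\int\frac{\sigma(d\lambda)}{(z(r)-\lambda)(z(r')-\lambda)}=\frac{rr'}{1-rr'},\\
\int\log(z(r)-\lambda)\,\sigma(d\lambda)=\frac{r^2}2-\log r .
\end{gather*}
Let $D_H(r)=\log\det(z(r)-H)-n(r^2/2-\log r)$ whenever $z(r)>\lambda_1(H)$. We use the following known results for the GOE, with $\eps>0$ fixed.
\begin{itemize}
\item[(G1)] Rigidity \cite[Eq.~(2.33)]{BEKYY}. If $q_i$ is the upper $i/n$ quantile of $\sigma$, then $\lambda_i(G)-q_i\prec n^{-2/3}\min(i,n+1-i)^{-1/3}$. Integrating by parts, this gives, simultaneously for all smooth $h$,
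\[
\Tr h(G)-n\int h\,d\sigma\prec\int_{|\lambda|\le2+n^{-2/3+\eps}}|h'(\lambda)|\,d\lambda .
\]
\item[(G2)] Isotropic law \cite[Theorem 2.15, Remarks 2.6 and 2.7]{BEKYY}. For a unit vector $u$ independent of $G$, we have $u^TR(z(r))u-r\prec(n(1-r))^{-1/2}$, simultaneously for $1/2\le r\le1-n^{-1/3+\eps}$.
\item[(G3)] We have $\lambda_1(G)=2+O_P(n^{-2/3})$ \cite{TW}. For deterministic $E$ with $E-2$ comparable to $(\log n/n)^{2/3}$, \cite[Theorem 1]{JKOP1} gives
\[
\log|\det(E-G)|=\tfrac n2+n(E-2)-\tfrac23n(E-2)^{3/2}-\tfrac16\log n+O_P(\sqrt{\log n}).
\]
\end{itemize}

We need a real form of the contour formula for spherical integrals \cite{BL}. Fix $H$ and $z=z(r)>\lambda_1(H)$. Let $p_r$ be the density of
\[
\sum_i\frac{\zeta_i^2}{n(z-\lambda_i(H))},
\]
where the $\zeta_i$ are independent standard normal variables. This sum has the law of the squared norm of a centred Gaussian vector with covariance $(n(z-H))^{-1}$. Polar coordinates give
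\[
p_r(s)=\frac{(n/2)^{n/2}}{\Gamma(n/2)}\,s^{n/2-1}\det(z-H)^{1/2}e^{-nsz/2+ns^2/4}\Ls_s(H).
\]
By Stirling's formula, there are constants $a_n\to2\sqrt\pi$ such that
\begin{equation}\label{rep}
\Ls_s(H)=\frac{a_ns\,p_r(s)}{\sqrt n}\,e^{n\omega(s,r)-D_H(r)/2},\quad
\omega(s,r)=\frac12\int_r^s(z(r)-z(t))\,dt .
\end{equation}
Fourier inversion, keeping only the first $j\ge3$ factors of the characteristic function, gives
\begin{equation}\label{dens}
\sup_sp_r(s)\le Cn(z-\lambda_j(H))/\sqrt j .
\end{equation}
For $H=G+\vartheta uu^T$ we also have $\lambda_i(G)\le\lambda_i(H)\le\lambda_{i-1}(G)$ and
\begin{equation}\label{det}
\det(E-H)=\det(E-G)\,\big(1-\vartheta u^TR(E)u\big).
\end{equation}

\subsection{Proof of (i)}
Fix $\kappa'\in(\kappa,2\kappa)$, and put $\tau=(\kappa'\log n/n)^{1/3}$ and $r=1-\tau$. By (G3), the function
\[
y\mapsto(n\tau^3)^{-1}\{\log\det(2+y\tau^2-G)-n/2-ny\tau^2\}
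\]
is concave on $[1/4,4]$ with probability tending to one, and converges pointwise in probability to $-\frac23y^{3/2}$. Its derivative therefore converges uniformly on $[1/3,3]$, that is,
\[
n^{-1}\Tr R(2+y\tau^2)=1-\tau\sqrt y+o_P(\tau).
\]
For $\lambda_1(G)<E'<E$ we have $\Tr R(E)^2\le(\Tr R(E')-\Tr R(E))/(E-E')$. Hence, for $1/2\le y\le2$,
\begin{equation}\label{var}
n^{-2}\Tr R(2+y\tau^2)^2=O_P(1/(n\tau))=o_P(\tau^2).
\end{equation}
Given $G$, the variable $u^TRu$ has mean $n^{-1}\Tr R$ and variance at most $2n^{-2}\Tr R^2$. At $E=2+y\tau^2$, the last factor of (\ref{det}) is thus $\tau\sqrt y-\delta+o_P(\tau)$. This factor increases with $E$, and $z(r)=2+\tau^2+\tau^3+O(\tau^4)$. With (G3), we obtain
\[
\lambda_1(H)=2+\delta^2(1+o_P(1)),\qquad D_H(r)=-\big(\tfrac16+\tfrac13+o_P(1)\big)\log n .
\]

By (\ref{dens}) with $j=3$ and (G1), $p_r(\vartheta)\prec n^{1/3}$. For a lower bound, let $U$ be the sum defining $p_r$ without its first term. By interlacing and (\ref{var}), its conditional mean is $1-\tau+o_P(\tau)$ and its conditional variance is $o_P(\tau^2)$. So $\vartheta-U\in[\tau,3\tau]$ with conditional probability $1-o_P(1)$. The first term has density $\sqrt{A/(2\pi t)}\,e^{-At/2}$ at $t>0$, where $A=n(\tau^2-\delta^2)(1+o_P(1))$. With probability tending to one, therefore,
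\[
p_r(\vartheta)\ge C^{-1}\sqrt{n\tau}\,\exp\{-2n\tau(\tau^2-\delta^2)\}.
\]
Finally,
\[
n\omega(\vartheta,r)=\tfrac n2\{\tau^2(\tau+\delta)-(\tau^3+\delta^3)/3\}+o(1).
\]
Insert these estimates in (\ref{rep}), and let $n\to\infty$ and then $\kappa'\downarrow\kappa$. The exponents of $n$ in the upper and lower bounds both tend to $-\frac12+\frac13+\frac{2\kappa}3+\frac14=\frac1{12}+\frac{2\kappa}3$.

\subsection{Proof of (ii)}
Here $r\le1-n^{-1/3+\eps}$ and $\tau=1-r$, so that $n\tau^3\ge n^{3\eps}$. By (G2), the last factor of (\ref{det}) at $E=z(r)$ is $\tau(1+o_P(1))$, uniformly for $r\ge1/2$. In particular $z(r)>\lambda_1(H)$. By (G1) and (\ref{dens}) with $j=\lfloor n\tau^3\rfloor$, we have $p_r\le C\sqrt{n\tau}$. Thus (\ref{rep}) gives, with probability tending to one and for all such $r\ge1/2$,
\begin{equation}\label{red}
\Ls_r\le Ce^{-D_G(r)/2}\le C\tau^{-1/4}e^{-Y(r)/2},\quad Y(r)=D_G(r)-\tfrac12\log(1-r^2).
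\end{equation}

We bound $Y$ by the loop equation, as in \cite{Joh}. Let $\E'$ denote expectation with the weight $\prod_i\varpi(\lambda_i(G))$. Here $\varpi$ is a smooth cutoff with values in $[0,1]$ and polynomially bounded derivative. It equals one for $|\lambda|\le2+n^{-2/3+\eps}$ and zero for $|\lambda|\ge2+2n^{-2/3+\eps}$. On the support of the weight, all quantities below are polynomially bounded, so $\prec$ bounds pass to expectations. By (G1), terms containing $\varpi'$ are smaller than any power of $n$.

Put $z=z(r)$ and $N=\Tr R(z)-nr$. Let $\Psi$ be a smooth function of the eigenvalues. Integrate $\sum_i\partial_i(\Psi/(z-\lambda_i))$ by parts against the density proportional to $\prod_{i<j}|\lambda_i-\lambda_j|\,e^{-n\sum\lambda_i^2/4}$. Up to the negligible cutoff terms,
\[
\frac{1-r^2}r\,\E'[N\Psi]=\E'\Big[\frac{\Tr R(z)^2+N^2}n\,\Psi\Big]+\frac2n\,\E'\sum_i\frac{\partial_i\Psi}{z-\lambda_i}.
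\]
We have $D_G'(r)=-(1-r^2)N/r^2$. On the support, $(z-\lambda_i)^{-1}\le Cr/\tau^2$. Hence (G1) gives $N\prec r/\tau^2$ and $\Tr R(z)^2-nr^2/(1-r^2)\prec r^2/\tau^4$. For the two choices of $\Psi$ below, with $\Psi\prec\Psi_*$, it follows uniformly in $0<r\le1-n^{-1/3+\eps}$ that
\begin{equation}\label{loop}
\E'[Y'(r)\Psi]=-\frac2{nr}\,\E'\sum_i\frac{\partial_i\Psi}{z-\lambda_i}+O\Big(\frac{n^\eps\Psi_*}{n\tau^4}\Big).
\end{equation}

First take $\Psi=Y(r')^3$, where $1/2\le r'\le1-n^{-1/3+\eps}$. Then $\Psi_*=1$ by (G1), and $\partial_iY(r')=-1/(z(r')-\lambda_i)$. For $r\le r'$, (G1) bounds $(nr)^{-1}\Tr[R(z(r))R(z(r'))]$ by $C/(1-r)$ outside a negligible event. Integrate (\ref{loop}) over $0<r<r'$ and use $Y(0+)=0$. This gives
\[
\E'Y(r')^4\le C|\log(1-r')|\,\E'Y(r')^2+o(1).
\]
By the Cauchy--Schwarz inequality, $\E'Y(r')^4\le C\log^2(1-r')$.

Second, take $\Psi=Y'(r)$ with $r\ge1/2$. Then $\Psi_*=1/\tau$ and $|\partial_i\Psi|\le C\tau(z-\lambda_i)^{-2}$. Also, (G1) bounds $n^{-1}\Tr R(z)^3$ by $C\tau^{-3}$. Hence $\E'Y'(r)^2\le C\tau^{-2}$.

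On the block $2^{-j-1}\le\tau\le2^{-j}$, intersected with our range, the oscillation of $Y$ therefore has bounded second moment. Its value at $\tau=2^{-j}$ has fourth moment at most $Cj^2$. The probability that $|Y|$ exceeds $\eps j+A$ on the $j$th block for some $j\ge1$ is at most
\[
o(1)+C\sum_{j\ge1}\Big(\frac{j^2}{(\eps j+A)^4}+\frac1{(\eps j+A)^2}\Big).
\]
The series tends to zero as $A\to\infty$. Thus $|Y(r)|\le\eps\log_2(1/\tau)+O_P(1)$ uniformly, and (\ref{red}) proves (ii).

\subsection{Proof of (iii)}
We adapt the comparison of \cite{DH,CLSX} to the spiked law. Let $\mathcal A$ be the event that $\|H\|\le3$, $\Ls_\vartheta\ge1$, and
\begin{equation}\label{crude}
\Ls_s\le\exp\{n^{1/9}-n(s-1)_+^3/20\}\quad\text{for all }0\le s\le3 .
\end{equation}
To check (\ref{crude}), apply (\ref{rep}) with $r=\min(s,1-n^{-3/10})$. By (G1), (G2) and (\ref{det}), $D_H(r)\prec1$ simultaneously for these $r$; for $r<1/2$ we use the monotonicity of the last factor of (\ref{det}). By (\ref{dens}), $sp_r(s)\le Cn$. Since $z(t)-2\ge(t-1)^2/3$ for $0<t\le3$, we have $n\omega(s,r)\le Cn^{1/10}-n(s-1)_+^3/20$. With (i), this shows that $\PP^\circ(\mathcal A)\to1$. The event depends only on the eigenvalues, which have the same law under $\PP^\square$.

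Fix a spectrum in $\mathcal A$ and average over Haar-distributed eigenvectors. Let $F(q)$ be the average of $\exp\{\frac{n\vartheta}2(u^THu+u'^THu')-\frac{n\vartheta^2}2\}$ for unit vectors with $\ip u{u'}=q$. Then
\[
\E[(\Lc_\vartheta)^2\mid\text{spectrum}]=\sum_qb(q)F(q),\qquad(\Ls_\vartheta)^2=\int b^\circ(q)F(q)\,dq .
\]
Here $b$ is the mass function of $\ip x{x'}/n$, and $b^\circ(q)\propto(1-q^2)^{(n-3)/2}$ is the corresponding density for the sphere. Passing to the normalized sum and difference of $u$ and $u'$ gives
\[
F(q)=\E\exp\Big\{\frac{n\vartheta}2\big[(1+q)v^THv+(1-q)v'^THv'\big]-\frac{n\vartheta^2}2\Big\},
\]
where $(v,v')$ is a uniform orthonormal pair. In particular, $|(\log F)'|\le Cn$.

If $|q|\le n^{-1/4}$ and $|q'-q|\le1/n$, Stirling's formula gives $b(q)\le Cb^\circ(q')/n$. These values of $q$ therefore contribute at most $C(\Ls_\vartheta)^2$.

For the other values we remove the orthogonality constraint. Two independent uniform unit vectors have inner product in $[-1/n,1/n]$ with probability at least $1/(C\sqrt n)$. On this event, orthonormalization yields a uniform orthonormal pair and changes the exponent by $O(1)$. Hence
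\[
F(q)\le C\sqrt n\,e^{n\vartheta^2q^2/2}\,\Ls_{\vartheta(1+q)}\Ls_{\vartheta(1-q)} .
\]
Using $b(q)\le e^{-nq^2/2}$ and (\ref{crude}), we get
\[
b(q)F(q)\le C\sqrt n\exp\{2n^{1/9}+2n\delta q^2-n|q|^3/20\}.
\]
Since $\delta=o(n^{-1/4})$, the sum over $|q|>n^{-1/4}$ is $o(1)$.

We have shown that $\mathbf 1_{\mathcal A}\Lc_\vartheta/\Ls_\vartheta$ has bounded second moment under $\PP^\circ$. By the Cauchy--Schwarz inequality, $\PP^\square(A_n)\le C\sqrt{\PP^\circ(A_n)}+o(1)$. \qed

\end{document}
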